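# From Smoothed to Worst-Case Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed differential privacy (Liu, Wang and Xia, 2023) asks a mechanism to be private only on average over databases generated by a model $\Pi$. It was introduced in the hope that dropping the worst case would allow more useful mechanisms. We determine how much more useful they can be.

We prove that every smoothed DP mechanism on $n$ records with exponentially small $\delta$ can be simulated by a worst-case DP mechanism on $n+O(\log n)$ records, with $\epsilon$ multiplied by about $4$. The simulation does not need to know $\Pi$. If it may abstain with constant probability, the factor is $3$, and $3$ is optimal. More generally, simulating $(\epsilon,\delta)$-smoothed DP by $(\epsilon',\delta^\theta)$-DP on $n/\eta$ records costs $\epsilon'=\Theta\big(\eta\epsilon+\theta\ln\frac1{1-\eta}\big)$ for large $n$. At equal privacy parameters, the largest possible saving in records is therefore a factor $\Theta(1/\epsilon)$. Two separations mark the limits of this equivalence. Under a standard cryptographic assumption, the simulation cannot run in polynomial time. For distributional DP, no simulation exists at any overhead.

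## 1 Introduction

Differential privacy (DP) constrains a mechanism on every database, including those that never occur. Liu, Wang and Xia (2023) proposed *smoothed DP*, in which an adversary picks a distribution from a set $\Pi$ for each record, and the parameter $\delta$ is averaged over the resulting database. They showed that sampled histograms, which fail DP, satisfy smoothed DP with $\delta=e^{-\Theta(n)}$. They asked whether entire training procedures could similarly be private with little or no added noise.

**Example 1 (A model that may be wrong).** A curator has a procedure, such as a vote tally or a training run, that is $(\epsilon,e^{-\Omega(n)},\Pi)$-smoothed DP. If some records are correlated or planted, this guarantee says nothing. The curator would prefer a procedure that gives the same answers when $\Pi$ is right and stays private when $\Pi$ is wrong.

If such a replacement is expensive, smoothed DP has statistical power that DP lacks. If it is cheap, a smoothed analysis is enough to design worst-case private mechanisms.

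> ***What does it cost to turn a smoothed privacy guarantee into a worst-case one?***

The natural attempt is to answer only when the database is far from all bad ones. This fails, because every typical database may be two replacements away from a bad one. Extension theorems do not apply directly either. They need a bound between all pairs of typical databases, whereas smoothed DP controls single replacements.

**Our Contributions.** We answer the question for arbitrary mechanisms and arbitrary $\Pi$. Table 1 summarizes the results.

| Guarantee on $n$ records | Target | Cost |
|---|---|---|
| $(\epsilon,e^{-\Omega(n)})$-smoothed DP | $(4.01\epsilon,\,1/\mathrm{poly}(n))$-DP | $n+O(\log n)$ records (Corollary 1) |
| $(\epsilon,\delta)$-smoothed DP, $\delta=e^{-\sqrt n}$ | $(\epsilon,\delta)$-DP | $\Theta(n/\epsilon)$ records (Corollary 3) |
| Polynomial-time smoothed DP | Polynomial-time DP | Impossible, conditionally (Theorem 4) |
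| Distributional DP | Smoothed DP or DP | Unbounded (Theorem 5) |

*Table 1: The cost of reaching a stronger guarantee, in the worst case over tasks.*

The main result is the conversion in Theorem 1. Theorems 2 and 3 give matching lower bounds. One consequence is that sample-complexity lower bounds for DP carry over to smoothed DP, even when $\Pi$ contains only the distributions of the task. In particular, suppose a noise-free training run is smoothed DP with exponentially small $\delta$. Then its accuracy is also attained by a DP mechanism with nearly the same data and about four times the $\epsilon$.

**Related Work and Discussions.** Blanc, Pires and Pitassi (2025), building on Bun et al. (2023), show that privacy measures satisfying four axioms are equivalent to DP with polynomial overhead, roughly $n\mapsto n^2$. One axiom is strong composition, and they list smoothed DP among the notions that compose only linearly. Li, Qardaji and Su (2011) obtain DP from sampling followed by safe $k$-anonymization. Borgs et al. (2018) extend any pure DP mechanism from a subset of databases at a factor $2$ in $\epsilon$. We use their idea of normalizing an envelope of densities.

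The closest techniques are the deletion-based wrappers of Kohli and Laskowski (2023) and Ghazi et al. (2023). The latter handles arbitrary randomized mechanisms. When it is fed a per-record guarantee, however, it loses a factor of order $\ln(1/\delta')/\epsilon'$ and needs a union bound over deleted sets. Linder et al. (2025) remove that factor for real-valued functions with Laplace noise, by maximizing over stable subsets and averaging over a size threshold. We borrow stable subsets, maximization and averaging from these works.

Our additional difficulty is that a maximum of many output distributions accumulates their $\delta$-errors. We handle it by taking a lower envelope first, and by dominating all errors with one vector. A similar change of measure along deletion paths appears in a recent preprint on private learning (arXiv:2612.50893).

Our lower bounds combine packing arguments (Hardt and Talwar, 2010), a tribes-like construction (Ben-Or and Linial, 1985), and bivariate polynomials from key distribution and verifiable secret sharing (Blom, 1984; Ben-Or, Goldwasser and Wigderson, 1988). The task in Theorem 4 adapts the use of signatures and witness-indistinguishable proofs by Bun, Chen and Vadhan (2016).

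## 2 Differential Privacy and Its Relaxations

Records lie in a finite set $\mathcal X$ and outputs in a finite set $\mathcal A$. Our bounds do not depend on the size of either set. We write $x\simeq x'$ if two databases differ by replacing at most one record.

We identify $\mathcal M(x)$ with its probability vector. Inequalities, maxima and minima of vectors are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. Let $d_\epsilon(p,q)=\|(p-e^\epsilon q)_+\|$ and

$$\delta_{\epsilon,\mathcal M}(x)=\max_{x'\simeq x}\ \max\big\{d_\epsilon(\mathcal M(x),\mathcal M(x')),\ d_\epsilon(\mathcal M(x'),\mathcal M(x))\big\}.$$

The mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\delta_{\epsilon,\mathcal M}(x)\le\delta$ for every $x$.

**Definition 1 (Smoothed DP; Liu, Wang and Xia, 2023).** Let $\Pi$ be a set of distributions on $\mathcal X$. A mechanism $\mathcal M:\mathcal X^n\to\mathcal A$ is $(\epsilon,\delta,\Pi)$-smoothed DP if $\mathbb E_{x\sim\vec\pi}[\delta_{\epsilon,\mathcal M}(x)]\le\delta$ for every product distribution $\vec\pi\in\Pi^n$.

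**Definition 2 (Distributional DP; Bassily et al., 2013).** $\mathcal M$ is $(\epsilon,\delta,\Pi)$-distributional DP if some simulator $\mathrm{Sim}$ has the following property. Fix any $\vec\pi\in\Pi^n$, position $i$ and record $z$, and draw $x_{-i}\sim\vec\pi_{-i}$. Then the laws of $\mathcal M(x_{-i},z)$ and $\mathrm{Sim}(x_{-i})$ satisfy $d_\epsilon\le\delta$ in both directions.

The attacker of Definition 1 knows the other records. The attacker of Definition 2 knows only their distribution.

**Definition 3 (Task).** A task is a set $\Pi$ with a set $V_\pi$ of valid outputs for each $\pi\in\Pi$. The success probability of $\mathcal M$ is $\inf_{\pi\in\Pi}\Pr_{x\sim\pi^n}[\mathcal M(x)\in V_\pi]$.

We use post-processing, basic composition and joint convexity of $d_\epsilon$. We also use group privacy: if $\mathcal M$ is $(\epsilon,\delta)$-DP and $x,x'$ differ in at most $s$ records, then

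$$\Pr[\mathcal M(x)\in S]\le e^{\epsilon s}\big(\Pr[\mathcal M(x')\in S]+s\delta\big).\tag{1}$$

## 3 From Smoothed DP to DP

The proofs for this section are in Appendix A.

### 3.1 The envelopes of a sampled mechanism

Fix $\mathcal M:\mathcal X^n\to\mathcal A$, $\epsilon\ge0$, $\delta'\in(0,1)$, and integers $h\ge1$ and $N>n+2h$. Set

$$k=2h,\qquad \bar\eta=\frac n{N-k},\qquad \kappa=\ln\big(1+\bar\eta(e^\epsilon-1)\big),\qquad \gamma=\frac2h\ln\frac2{\delta'}.$$

Here $\kappa\le\epsilon$ is the usual privacy level after sampling at rate $\bar\eta$.

Throughout, $T$ and $R$ denote subsets of $[N]$ of size at most $k$. For $x\in\mathcal X^N$, let $p^x_T$ be the law of $\mathcal M(x_I)$, where $I$ is a uniformly random $n$-tuple of distinct indices outside $T$. We want to simulate $\overline{\mathcal M}(x)=p^x_\emptyset$. On i.i.d. data, $\overline{\mathcal M}$ has the same output law as $\mathcal M$.

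**Definition 4 (Envelopes and good sets).** Let

$$L^x_T=\min_{R\supseteq T}e^{\kappa|R\setminus T|}p^x_R,\qquad H^x_T=\max_{R\supseteq T}e^{-\kappa|R\setminus T|}p^x_R,\qquad U^x_j=\max_{|T|\le j}e^{-\kappa|T|}L^x_T\quad(0\le j\le h).$$

Call $T$ *good* for $x$ if $\|H^x_R\|\le2$ for all $R\supseteq T$. Let $t(x)$ be the smallest size of a good set.

Every set of size $k$ is good, so $t(x)\le k$.

**Algorithm 1 (The converted mechanisms).** On input $x\in\mathcal X^N$:

1. Let $\alpha_j=e^{-\gamma j}/\sum_{i=0}^h e^{-\gamma i}$ and $Q^x=\sum_{j=t(x)}^h\alpha_jU^x_j$. An empty sum is $0$.
2. $\mathcal M^\sharp$ gives weight $Q^x(a)$ to each $a\in\mathcal A$ and weight $\delta'e^{\kappa t(x)}$ to a new symbol $\bot$. It samples in proportion to these weights.
3. $\mathcal M^\flat$ outputs each $a\in\mathcal A$ with probability $\frac14e^{-\kappa t(x)}Q^x(a)$, and otherwise outputs $\bot$.

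Neither mechanism refers to $\Pi$.

### 3.2 The conversion theorem

**Theorem 1 (Smoothed DP implies DP).** *For every $\mathcal M$, the following hold.*

*(i) **(Privacy)** $\mathcal M^\sharp$ is $(4\kappa+2\gamma,\delta')$-DP, and $\mathcal M^\flat$ is $(3\kappa+\gamma,\delta')$-DP.*

*(ii) **(Simulation)** Suppose $\mathcal M$ is $(\epsilon,\delta,\Pi)$-smoothed DP, and let $\xi=kN\big(\frac{e^\kappa}{1-\bar\eta}\big)^k\delta$. Then for every $\vec\pi\in\Pi^N$,*

$$\mathbb E_{x\sim\vec\pi}\,d_{\rm TV}\big(\mathcal M^\sharp(x),\overline{\mathcal M}(x)\big)\le\delta'+\xi,\qquad \mathbb E_{x\sim\vec\pi}\,d_{\rm TV}\big(\mathcal M^\flat(x),\tfrac14\overline{\mathcal M}(x)+\tfrac34\mathbf 1_\bot\big)\le\xi.$$

Part (i) assumes nothing about $\mathcal M$ or the data. A wrong model can therefore cost accuracy but not privacy, as Example 1 requires.

The proof of (ii) uses only random replacements. For i.i.d. data it therefore also covers the random DP of Hall, Rinaldo and Wasserman (2011), with $\delta$ equal to the sum of their two failure parameters.

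**Corollary 1 (Additive overhead).** *Let $\zeta>0$, $h=\lceil\frac4\zeta\ln\frac2{\delta'}\rceil$ and $N=n+2h+1$. Then $\mathcal M^\sharp$ is $(4\epsilon+\zeta,\delta')$-DP, and $\xi\le N^2(e^\epsilon(n+1))^{2h}\delta$.*

For fixed $\epsilon,\zeta$ and $\delta'=1/\mathrm{poly}(n)$, this uses $O(\log n)$ extra records. The term $\xi$ is negligible whenever $\delta=e^{-\omega(\log^2n)}$. A larger $\delta$ can be paid for with more records.

**Corollary 2 (General trade-off).** *Let $\epsilon\le1$, $N\ge n+4$, $\eta=n/N$ and $0<\delta\le N^{-24}$. For a suitable $h$, we have $\xi\le\delta^{1/3}$, and $\mathcal M^\sharp$ is $(\epsilon',\delta')$-DP with*

$$\epsilon'=O\Big(\eta\epsilon+\frac{\ln(2/\delta')}{\ln(1/\delta)}\ln\frac1{1-\eta}+\frac{\ln(2/\delta')}{N-n}\Big).$$

The quantity $\ln\frac1{1-\eta}$ also appears as the threshold on $\epsilon$ in the histogram theorem of Liu, Wang and Xia. Here it appears for every mechanism.

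## 4 Tightness of the Conversion

The following bounds apply to every DP mechanism that solves the same task, whether or not it imitates $\mathcal M$. Asymptotics are in $n$, with the other parameters fixed. The proofs are in Appendix B.

**Theorem 2 (The factor 3 is necessary).** *For every $c<3$ there is $\epsilon_c>0$ such that, for all $\epsilon\in(0,\epsilon_c]$, all $\eta\in(0,1)$ and infinitely many $n$, some task has both of these properties.*

*(i) An $(\epsilon,e^{-\Omega(n)},\Pi)$-smoothed DP mechanism on $n$ records succeeds with probability at least $2/3$.*

*(ii) Every $(c\eta\epsilon,1/n)$-DP mechanism on $\lceil n/\eta\rceil$ records succeeds with probability $o(1)$.*

Since $\kappa=\bar\eta\epsilon(1+O(\epsilon))$, the coefficient $3$ for $\mathcal M^\flat$ cannot be lowered, whichever constant probability of abstention is allowed.

**Theorem 3 (The sampling term is necessary).** *Let $\epsilon,\theta>0$, $\eta\in(0,1)$ and $\delta=e^{-\sqrt n}$. For all large $n$, some task has both of these properties.*

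*(i) An $(\epsilon,\delta,\Pi)$-smoothed DP mechanism on $n$ records succeeds with probability $1-o(1)$.*

*(ii) Every $\big(\frac\theta{1000}\ln\frac1{1-\eta},\,\delta^\theta\big)$-DP mechanism on $\lceil n/\eta\rceil$ records succeeds with probability $o(1)$.*

Let $\epsilon^*(\epsilon,\eta,\theta)$ be the infimum of the $\epsilon'$ with the following property for all large $n$. Every task solved with probability $2/3$ on $n$ records under $(\epsilon,e^{-\sqrt n},\Pi)$-smoothed DP is solved with probability $1/2$ on $\lceil n/\eta\rceil$ records under $(\epsilon',e^{-\theta\sqrt n})$-DP.

**Corollary 3 (The price of the worst case).** *For all $\epsilon\in(0,1]$, $\eta\in(0,1)$ and $\theta>0$, with absolute constants,*

$$\epsilon^*(\epsilon,\eta,\theta)=\Theta\Big(\eta\epsilon+\theta\ln\frac1{1-\eta}\Big).$$

The upper bound is Corollary 2. The lower bound combines Theorem 3 with Theorem 2, applied with $c=1$ and privacy parameter $\min\{\epsilon,\epsilon_c\}$. Taking $\theta=1$ shows that keeping both $\epsilon$ and $\delta$ costs a factor $\Theta(1/\epsilon)$ in records.

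## 5 Where the Equivalence Ends

The proofs for this section are in Appendix C.

### 5.1 Smoothed DP mechanisms can be much faster than DP mechanisms

Algorithm 1 needs the output probabilities of $\mathcal M$ and is not efficient. In general, no conversion is.

**Theorem 4 (No efficient conversion).** *Assume the decisional linear assumption in bilinear groups, and fix $\epsilon\in(0,1]$. There are tasks, indexed by a security parameter $d$, with both of these properties.*

*(i) A polynomial-time $(\epsilon,2^{-d},\Pi)$-smoothed DP mechanism on $O(d/\epsilon)$ records always succeeds.*

*(ii) Every polynomial-time $(d/2,\delta')$-DP mechanism on $N=\mathrm{poly}(d)$ records succeeds with probability at most $N\delta'+\mathrm{negl}(d)$.*

By Corollary 2, these tasks do have inefficient $(\epsilon,2^{-d})$-DP solutions on $O(d/\epsilon^2)$ records.

### 5.2 Distributional DP admits no conversion

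Liu, Wang and Xia show that smoothed DP implies distributional DP. The converse fails however many records are added.

**Theorem 5 (Unbounded separation).** *For all $\epsilon,\delta\in(0,1/2)$ there is $n=O(\ln(1/\delta)/\epsilon)$ such that, for every $N$ and $\epsilon'$, some task has both of these properties.*

*(i) An $(\epsilon,\delta,\Pi)$-distributional DP mechanism on $n$ records always succeeds.*

*(ii) Every $(\epsilon',\delta',\Pi)$-smoothed DP mechanism on $N$ records succeeds with probability at most $N\delta'+0.01$.*

In both theorems, high success probability is incompatible with the usual requirement $\delta'=o(1/N)$.

## 6 Conclusions and Future Work

Restricting the adversary's choice of database saves a bounded factor in data, although it can save superpolynomial time. Restricting the adversary's knowledge of the database can save an unbounded factor in data.

Three questions remain. For conversions that almost never abstain, we locate the best factor only within $[3,4]$. Our hard tasks are purpose-built, and we do not know a natural task with a $1/\epsilon$ gap. We also do not know whether a mechanism that already samples its input can be converted without discarding further records.

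## References

- R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy. FOCS, 2013.
- M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.
- M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.
- G. Blanc, W. Pires, T. Pitassi. Differential privacy from axioms. arXiv:2511.21876, 2025.
- R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.
- C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- M. Bun, Y.-H. Chen, S. Vadhan. Separating computational and statistical differential privacy in the client-server model. TCC, 2016.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC, 2023.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
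- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500, 2023.
- J. Groth, R. Ostrovsky, A. Sahai. New techniques for noninteractive zero-knowledge. J. ACM 59(3), 2012.
- R. Hall, A. Rinaldo, L. Wasserman. Random differential privacy. arXiv:1112.2680, 2011.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs, 2023.
- N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. arXiv:1101.2604, 2011.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
- A. Liu, Y.-X. Wang, L. Xia. Smoothed differential privacy. TMLR, 2023. arXiv:2107.01559.
- J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC, 1990.
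- Neighborhood growth and the sample complexity of differentially private learning. Preprint, arXiv:2612.50893.

## Appendix A. Missing Proofs for Section 3

We use twice the elementary inequality

$$1-e^{-s}y\le e^s(1-y)\qquad(s\ge0,\ 0\le y\le\tfrac12).\tag{2}$$

It holds because $(e^s-e^{-s})y=(e^s-1)(1+e^{-s})y\le e^s-1$.

### A.1 The proof of Theorem 1(i)

**Lemma 1.** *Let $x\simeq x'$.*

*(a) $|t(x)-t(x')|\le1$.*

*(b) $U^x_j\le e^{2\kappa}U^{x'}_{j+1}$ for $j<h$.*

*(c) If $t(x)\le h$, then $\|U^x_j\|\le2e^{\kappa t(x)}$ for $j\le h$.*

*Proof.* Let $x$ and $x'$ agree outside position $i$. The vectors $p_T,L_T,H_T$, and whether $T$ is good, depend only on the records outside $T$.

(a) If $T$ is good for $x$ and $|T|<k$, then $T\cup\{i\}$ is good for $x$, and hence for $x'$. Together with $t(x')\le k$, this gives $t(x')\le t(x)+1$. The other direction is symmetric.

(b) Let $|T|\le j$ and $T'=T\cup\{i\}$. Restricting the minimum in $L^x_T$ to sets $R\supseteq T'$ gives $L^x_T\le e^\kappa L^x_{T'}=e^\kappa L^{x'}_{T'}$. Also $e^{-\kappa|T|}\le e^\kappa e^{-\kappa|T'|}$. Multiply these bounds and maximize over $T$.

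(c) Let $T_1$ be good with $|T_1|=t(x)$, and let $|T|\le h$. The set $R=T\cup T_1$ has size at most $k$. Since $|R\setminus T|\le t(x)$ and $|R\setminus T_1|\le|T|$,

$$e^{-\kappa|T|}L^x_T\le e^{\kappa|R\setminus T|-\kappa|T|}p^x_R\le e^{\kappa t(x)}e^{-\kappa|R\setminus T_1|}p^x_R\le e^{\kappa t(x)}H^x_{T_1}.$$

The right side does not depend on $T$ and has norm at most $2e^{\kappa t(x)}$. ∎

Let $\epsilon_1=2\kappa+\gamma$. If $t(x)\le j<h$, then $t(x')\le j+1$ and $\alpha_jU^x_j\le e^{\epsilon_1}\alpha_{j+1}U^{x'}_{j+1}$. Only the term $j=h$ of $Q^x$ is left unmatched, and $\alpha_h\le e^{-\gamma h}=\delta'^2/4$. Hence, for every $S\subseteq\mathcal A$,

$$Q^x(S)\le e^{\epsilon_1}Q^{x'}(S)+\tfrac12\delta'^2e^{\kappa t(x)},\qquad \|Q^x\|\le2e^{\kappa t(x)}.\tag{3}$$

**The mechanism $\mathcal M^\sharp$.** Let $\tilde Q^x=Q^x+\delta'e^{\kappa t(x)}\mathbf 1_\bot$, $Z^x=\|\tilde Q^x\|$ and $b=\delta'/2$. The weight of $\bot$ changes by a factor of at most $e^\kappa\le e^{\epsilon_1}$, and $Z^x\ge\delta'e^{\kappa t(x)}$. So (3) gives

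$$\tilde Q^x(S)\le e^{\epsilon_1}\tilde Q^{x'}(S)+bZ^x\qquad\text{for all }S\subseteq\mathcal A\cup\{\bot\}.$$

Exchanging $x$ and $x'$ and taking $S$ to be the whole space gives $(1-b)Z^{x'}\le e^{\epsilon_1}Z^x$. The two output laws $P,P'$ therefore satisfy $P(S)\le\frac{e^{2\epsilon_1}}{1-b}P'(S)+b$. Multiplying by $1-b$ and using $P(S)\le1$ yields $P(S)\le e^{2\epsilon_1}P'(S)+2b$, as required.

**The mechanism $\mathcal M^\flat$.** Let $F^x=\frac14e^{-\kappa t(x)}Q^x$ and $\epsilon_2=3\kappa+\gamma$. By (3), $\|F^x\|\le\frac12$, so the mechanism is well defined. By (3) and Lemma 1(a),

$$F^x(S)\le e^{\epsilon_2}F^{x'}(S)+\delta'^2/8.$$

For the symbol $\bot$, the reverse of this inequality and (2) give

$$1-\|F^x\|\le1-e^{-\epsilon_2}\|F^{x'}\|+\delta'^2/8\le e^{\epsilon_2}\big(1-\|F^{x'}\|\big)+\delta'^2/8.$$

Adding the two bounds proves $(\epsilon_2,\delta')$-DP. ∎

### A.2 The proof of Theorem 1(ii)

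**Step 1. One error vector.** Draw distinct indices $i_0,\dots,i_n\in[N]$ and a position $u\in[n]$ uniformly. Let $I=(i_1,\dots,i_n)$, and obtain $I'$ from $I$ by replacing $i_u$ with $i_0$. Define

$$\Delta^x=\frac N{(1-\bar\eta)^k}\,\mathbb E_{I,I'}\big[(\mathcal M(x_I)-e^\epsilon\mathcal M(x_{I'}))_+\big],\qquad \xi(x)=ke^{\kappa k}\|\Delta^x\|.$$

The pair $(I,I')$ is exchangeable, so swapping its roles leaves $\Delta^x$ unchanged.

For fixed $I$, the law of $x_I$ under $x\sim\vec\pi$ lies in $\Pi^n$, and $x_{I'}\simeq x_I$. Smoothed DP therefore gives $\mathbb E\,\xi(x)\le\xi$. We now fix $x$ and drop the superscript.

**Step 2. One deletion.** Let $|T|<k$ and $j\notin T$. Let $\mathcal E$ be the event that $i_u=j$ and no drawn index lies in $T$. Then

$$\Pr[\mathcal E]=\frac1N\prod_{s=1}^{|T|}\Big(1-\frac n{N-s}\Big)\ge\frac{(1-\bar\eta)^k}N.$$

Given $\mathcal E$, the tuple $I'$ is uniform among those avoiding $T\cup\{j\}$. The tuple $I$ is uniform among those avoiding $T$ and containing $j$. Let $r=\mathbb E[\mathcal M(x_I)\mid\mathcal E]$. The integrand defining $\Delta$ is nonnegative, so

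$$r\le e^\epsilon p_{T\cup\{j\}}+\Delta,\qquad p_{T\cup\{j\}}\le e^\epsilon r+\Delta.$$

We have $p_T=(1-\eta_T)p_{T\cup\{j\}}+\eta_Tr$, where $\eta_T=n/(N-|T|)\le\bar\eta$. By Cauchy–Schwarz, $(1-\eta_T+\eta_Te^{-\epsilon})(1-\eta_T+\eta_Te^\epsilon)\ge1$. Therefore

$$e^{-\kappa}p_{T\cup\{j\}}-\Delta\le p_T\le e^\kappa p_{T\cup\{j\}}+\Delta.\tag{4}$$

**Step 3. All deletions at once.** Iterating (4) gives, for all $T\subseteq R$,

$$e^{-\kappa|R\setminus T|}p_R\le p_T+k\Delta,\qquad e^{\kappa|R|}p_R\ge p_\emptyset-ke^{\kappa k}\Delta.$$

The same vector $\Delta$ serves for every $R$. Hence $H_T\le p_T+k\Delta$ and $L_\emptyset\ge p_\emptyset-ke^{\kappa k}\Delta$.

Suppose $\xi(x)\le1$. Then $\|H_T\|\le2$ for all $T$, so $t(x)=0$. Also $L_\emptyset\le U_j\le H_\emptyset$ for every $j$, so $\|Q-p_\emptyset\|\le\xi(x)$. This bounds the distance for $\mathcal M^\flat$ by $\xi(x)$.

For $\mathcal M^\sharp$, we have $\|\tilde Q-p_\emptyset\|\le\xi(x)+\delta'$. Normalization moves $\tilde Q$ by $|1-Z|\le\xi(x)+\delta'$ in norm. The total variation distance, which is half the norm, is thus at most $\xi(x)+\delta'$.

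Both bounds are trivial when $\xi(x)>1$. Taking expectations completes the proof. ∎

### A.3 The proofs of Corollaries 1 and 2

In Corollary 1, we have $2\gamma\le\zeta$, $\kappa\le\epsilon$ and $1-\bar\eta=1/(n+1)$. Substituting these into Theorem 1 gives the claim.

For Corollary 2, let $\lambda=\ln\frac1{1-\eta}\le\ln N$ and

$$h=\Big\lfloor\min\Big\{\frac{\ln(1/\delta)}{24\lambda},\ \frac{N-n}4\Big\}\Big\rfloor\ge1.$$

Then $k\le(N-n)/2$. It follows that $\bar\eta\le2\eta$ and $\kappa\le4\eta\epsilon\le4\lambda$, and that $\frac1{1-\bar\eta}\le1+\frac{2n}{N-n}\le e^{2\lambda}$. Thus

$$\xi\le N^2e^{12\lambda h}\delta\le N^2\sqrt\delta\le\delta^{1/3}.$$

Finally, $h$ is at least half the displayed minimum, which gives the stated bound on $4\kappa+2\gamma$. ∎

## Appendix B. Missing Proofs for Section 4

Smoothed DP allows different records to come from different members of $\Pi$. We first show that, when constructing hard tasks, it suffices to check privacy on i.i.d. databases. The tool is a tag that detects mixing without identifying the distribution.

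### B.1 Tags and the lifting lemma

**A private test.** We use propose-test-release (Dwork and Lei, 2009). Given $\epsilon_1$ and $\delta$, let $w=2\lceil\ln(1/\delta)/\epsilon_1\rceil+1$. Draw $Y\in\{0,\dots,w-1\}$ with $\Pr[Y=j]\propto e^{-\epsilon_1|j-(w-1)/2|}$.

For an integer statistic $\omega$ of sensitivity $1$, the test passes if $\omega(x)+Y\ge n$. Each endpoint of the range of $Y$ has mass at most $\delta$, so the test is $(\epsilon_1,\delta)$-DP. It always passes if $\omega=n$, and always fails if $\omega\le n-w$.

**Tags.** Let $q>D$ be a prime. Let $\mathcal P_D$ be the space of polynomials $P(u,v)$ over $\mathbb F_q$ of degree at most $D$ in each variable. A *tag* is a tuple $(a,f,b,g)$, where $a,b\in\mathbb F_q$ and $f,g$ are univariate polynomials of degree at most $D$. We call $f$ its row and $g$ its column.

The distribution $\tau_P$ draws $a$ and $b$ independently and uniformly, and sets $f=P(a,\cdot)$ and $g=P(\cdot,b)$. A tag $(a',f',b',g')$ *endorses* $(a,f,b,g)$ if $f(b')=g'(a)$. Counting roots gives two facts.

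- **(T1)** Independent tags from $\tau_P$ and $\tau_{P'}$ always endorse each other if $P=P'$. Otherwise each endorsement has probability at most $2D/q$.
- **(T2)** Fix a tag $z=(a,f,b,g)$. A tag from $\tau_P$ endorses $z$ surely if $f=P(a,\cdot)$, and otherwise with probability at most $D/q$. It is endorsed by $z$ surely if $g=P(\cdot,b)$, and otherwise with probability at most $D/q$.

**The wrapper.** Let $\mathcal M_0$ take $n_0\ge w+4$ records, and set $n=n_0+w+1$. For a database of $n$ tagged records, let $\omega(x)$ be the size of the largest set of mutually endorsing records. This statistic has sensitivity $1$. The *core* consists of the records endorsed by more than $n/2$ others.

If the test passes and the core has at least $n_0$ records, the wrapper runs $\mathcal M_0$ on a uniformly random $n_0$-tuple of distinct core records. Otherwise it outputs $\bot$.

**Lemma 2 (Lifting).** *Consider a task with finitely many distributions $\{\pi_j\}_{j\in J}$. Suppose $\mathbb E_{x\sim\pi_j^{n_0}}[\delta_{\epsilon_0,\mathcal M_0}(x)]\le\delta$ for every $j$. For every $N$ there is a new task, with set $\Pi$, such that:*

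*(a) The wrapper is $(\epsilon_0+\epsilon_1,3\delta,\Pi)$-smoothed DP and has the success probability of $\mathcal M_0$.*

*(b) Every $(\epsilon',\delta')$-DP mechanism for the new task on $N$ records yields one for the original task on $N$ records, with no smaller success probability.*

*Proof.* Take $D=N$ and $q>\max\{|J|,2Dn^2/\delta\}$, and identify $J$ with a subset of $\mathbb F_q$. Let $\Pi$ consist of the products $\pi_j\otimes\tau_P$, where $P\in\mathcal P_N$ has $j$ as its coefficient of $u^Nv^N$. The valid outputs are those of $\pi_j$, and $\mathcal M_0$ ignores the tags.

(a) On i.i.d. data the test passes and the core is the whole database. This gives the claim about success.

Now fix $\vec\pi\in\Pi^n$ and group the positions into classes according to their polynomial. By (T1), except with probability $\delta$, endorsements occur exactly within classes. Assume this holds, and let $x'$ differ from $x$ at position $i$.

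If $\omega(x)<n-w$, both outputs are surely $\bot$. Otherwise the largest class $K$ has size at least $n_0+1$. In both databases, each record of $K\setminus\{i\}$ has at least $n_0-1>n/2$ endorsers. Each record outside $K\cup\{i\}$ has at most $w$ endorsers. The core of $x$ is exactly $K$, and the core of $x'$ differs from $K$ at most in $i$. Both cores have at least $n_0$ records.

Couple the selected tuples $I,I'$ as follows. If the cores are equal, use the same tuple. Otherwise, draw a tuple from the larger core, and obtain the other tuple by replacing $i$, if present, with a uniformly random unused index of the smaller core. Then $x_I\simeq x'_{I'}$.

By joint convexity and composition with the test, the wrapper's profile at $x$ is at most $\delta+\mathbb E_I[\delta_{\epsilon_0,\mathcal M_0}(x_I)]$. The class $K$ is determined by $\vec\pi$, and its untagged records are i.i.d. from one $\pi_j$. Averaging over $x$ and adding the probability of the exceptional event gives $3\delta$.

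(b) Choose $P$ uniformly subject to its coefficient of $u^Nv^N$ being $j$. Given the points $a_i,b_i$, adding $(j'-j)\prod_{i=1}^N(u-a_i)(v-b_i)$ changes this coefficient to $j'$ and preserves all $N$ tags. So the joint law of the tags does not depend on $j$. A mechanism for the original task can therefore generate the tags itself, independently of its data. ∎

### B.2 The proof of Theorem 2

**Step 1. The task.** Let $\epsilon$ be small, let $r\to\infty$ be an integer, and set

$$\beta=\epsilon-2\epsilon^2,\qquad r'=(1-3\sqrt\epsilon)r-1,\qquad m=\lfloor e^{3\beta r'}/r\rfloor,\qquad n_0=mr.$$

Under $\pi_j$, a record is a uniform label $l\in[m]$, which carries a mark exactly when $l=j$. The task is to output $j$.

Let $y_l$ and $z_l$ be the numbers of marked and unmarked records with label $l$, each reduced by $1$ and truncated at $0$. Define

$$s_l=y_l-z_l+\min_{l'\ne l}z_{l'},\qquad W=r+6\sum_le^{-\beta z_l},\qquad \sigma_l=\frac{e^{\beta s_l}}{e^{\beta s_l}+W}.$$

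The mechanism $\mathcal M_0$ outputs $l$ with probability $\frac34\sigma_l$, and $\bot$ with the remaining probability. If these probabilities sum to more than $1$, it outputs $\bot$.

**Step 2. Privacy.** Let $G_j$ be the set of databases with $z_j=0$ and $y_l=0$ for all $l\ne j$. Because the counts were reduced by $1$, this set contains the support of $\pi_j^{n_0}$ and all its neighbors.

On $G_j$ we have $s_j=y_j+\min_{l\ne j}z_l$, and $s_l=-z_l$ for $l\ne j$. In particular, $S=\frac34\sum_{l\ne j}\sigma_l\le\frac18$, so the probabilities sum to less than $1$.

Removing a record lowers the expression for $s_j$ by $0$ or $1$, and inserting one raises it by $0$ or $1$. So every score changes by at most $1$ between neighbors in $G_j$. Also $W\ge r$ changes by at most $6$. Each $\sigma_l$ and each $1-\sigma_l$ therefore changes by a factor of at most $e^{\beta+6/r}\le e^{\epsilon-\epsilon^2}$ for large $r$.

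The probability of $\bot$ is $\frac34(1-\sigma_j)+\frac14(1-4S)$, which obeys the same bound by (2). Hence $\delta_{\epsilon-\epsilon^2,\mathcal M_0}=0$ on the support of $\pi_j^{n_0}$.

**Step 3. Accuracy.** By a Chernoff bound, every label occurs at least $r'+1$ times, except with probability $me^{-9\epsilon r/2}=o(1)$. In that case $e^{\beta s_j}\ge e^{2\beta r'}$ and $W\le r+6+6e^{2\beta r'}/r$. So $\sigma_j\to1$, and the success probability tends to $3/4$.

Apply Lemma 2 with $\epsilon_1=\epsilon^2$, $\delta=e^{-\epsilon^3n_0}$ and $N=\lceil n/\eta\rceil$. Then $n\le(1+3\epsilon)n_0$ for large $r$, which proves (i).

**Step 4. The lower bound.** By Lemma 2(b), it suffices to consider the untagged task. Draw $N$ uniform labels. Let $x^0$ have no marks, and let $x^j$ mark the label $j$, so that $x^j\sim\pi_j^N$.

With probability $1-o(1)$, the two databases differ in at most $s=(1+4\epsilon)r/\eta$ records. Apply (1) with $\epsilon'=c\eta\epsilon$ and average over $j$. The success probability is at most

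$$e^{\epsilon's}\Big(\frac1m+\frac sn\Big)+o(1)=O\big(e^{c(1+4\epsilon)\epsilon r}/m\big)+o(1).$$

We have $\ln m=\big(3(1-2\epsilon)(1-3\sqrt\epsilon)-o(1)\big)\epsilon r$. Since $c<3$, the bound is $o(1)$ whenever $\epsilon$ is small enough in terms of $c$. ∎

### B.3 The proof of Theorem 3

**Step 1. The task.** Let $\ell=\sqrt n$, $\lambda=\ln\frac1{1-\eta}$ and $N=\lceil n/\eta\rceil$. Use the test with parameters $(\epsilon,\delta/3)$, so that $n_0=n-O(\sqrt n)$. Set

$$\mu=2\ell e^\lambda,\qquad \rho=1-e^{-\mu/n_0},\qquad B=\lceil e^{\mu-2\ell}\rceil,\qquad m=\lceil\delta^{-\theta}\rceil.$$

The distributions are indexed by $s\in\mathbb Z_m^B$. A record reveals each coordinate of $s$ independently with probability $\rho$ and leaves the others blank. The task is to output the sum of the coordinates in $\mathbb Z_m$.

**Step 2. The smoothed DP mechanism.** Let $\mathcal M_0$ take the most frequent revealed value in each coordinate, breaking ties by a fixed rule, and output the sum.

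If every coordinate is revealed at least three times, the output is correct on the database and on all its neighbors. For large $n$ we have $n_0\rho/(1-\rho)\le2\mu$, so this condition fails with probability at most

$$Be^{-\mu}(1+2\mu)^2\le2e^{-2\ell}(1+2\mu)^2\le\delta/3.$$

Lemma 2 with $\epsilon_0=0$ gives (i).

**Step 3. Some coordinate is rarely revealed.** We claim that, among $N$ records, some coordinate is revealed at most $500\ell/\lambda$ times, with probability $1-o(1)$.

The $B$ counts are independent $\mathrm{Bin}(N,\rho)$ variables. Let $\mu'=\mu N/n_0=(1+o(1))\mu/\eta$. Then $\mu'-\mu=(2/\eta+o(1))\ell$.

Suppose $\lambda<3$. The first count has mean at most $\mu'$, so with probability $1-o(1)$ it is at most $2\mu'\le5e^3\ell/\eta$. Since $\lambda/\eta\le1+\lambda<4$, the claim follows.

Suppose $\lambda\ge3$, so that $\eta>0.95$. Let $t=\lceil10\ell/\lambda\rceil$. For large $n$ we have $\mu'/t\ge e^{\lambda/2}$. Hence

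$$B\cdot\Pr[\mathrm{Bin}(N,\rho)=t]\ge B\,(\mu'/t)^te^{-\mu'}\ge\exp\big((3-2/\eta-o(1))\ell\big)\to\infty.$$

By independence, some count equals $t$ with probability $1-o(1)$.

**Step 4. The lower bound.** Draw $s$ uniformly. Obtain $x^0$ from $x$ by blanking the first of the least-revealed coordinates. The pattern of blanks is independent of $s$, so $x^0$ is independent of the correct answer, which is uniform.

Apply (1) at distance $500\ell/\lambda$ with $\epsilon'=\theta\lambda/1000$. The success probability is at most

$$\delta^{-\theta/2}\,(1+500\ell/\lambda)\,\delta^\theta+o(1)=o(1).$$

Lemma 2(b) transfers this bound to the tagged task. ∎

## Appendix C. Missing Proofs for Section 5

### C.1 The proof of Theorem 4

**The primitives.** Under the decisional linear assumption, Groth, Ostrovsky and Sahai (2012) give an efficient, perfectly complete, non-interactive proof system for circuit satisfiability. Its reference string can be generated efficiently in two computationally indistinguishable modes.

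- In *hiding* mode, proofs are perfectly zero-knowledge. In particular, the law of a proof does not depend on the witness.
- In *binding* mode, a trapdoor efficiently extracts a witness from every accepted proof.

The assumption also implies signatures that are existentially unforgeable under chosen-message attack (Rompel, 1990).

**The task.** A distribution is specified by a hiding string $\mathit{crs}$ and a key pair $(\mathit{vk},\mathit{sk})$. A record consists of the header $(\mathit{crs},\mathit{vk})$, a uniform message in $\{0,1\}^d$, and a signature on that message. A valid output is a proof, accepted under $\mathit{crs}$, that some message has a valid signature under $\mathit{vk}$.

**Proof of (i).** Use the test of Appendix B.1 with parameters $(\epsilon,2^{-d})$ and $n=2w+1$. Let $\omega(x)$ be the largest number of correctly signed records that share a header. If the test passes, produce a proof for that header, using one of these records as the witness. Otherwise output $\bot$. On i.i.d. data this always succeeds.

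Let $x$ be in the support of some $\vec\pi\in\Pi^n$, and let $x'\simeq x$. If $\omega(x)<n-w$, both outputs are surely $\bot$.

Otherwise one header occurs at least $w+1$ times in $x$. Every other header occurs at most $w+1=n-w$ times in either database, and so cannot make the test pass. Both runs can therefore use only the first header, whose string is hiding. The two outputs are thus the same post-processing of the test result, and the profile at $x$ is at most $2^{-d}$.

**Proof of (ii).** Let $\mathcal M'$ succeed with probability $p$. Generate a hiding string, a key pair and $N$ records, then run $\mathcal M'$ and verify its proof. This experiment is efficient. With a binding string in its place, the proof is therefore accepted with probability at least $p-\mathrm{negl}(d)$.

Extract a signed message from the accepted proof. By unforgeability, it is one of the $N$ input messages except with negligible probability.

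If record $i$ is replaced by a fixed dummy, the extracted message equals the $i$-th message with probability at most $2^{-d}$. DP holds on all databases, including those with a binding string. So without the replacement, this probability is at most $e^{d/2}2^{-d}+\delta'$. Summing over $i$ gives $p\le N\delta'+\mathrm{negl}(d)$. ∎

### C.2 The proof of Theorem 5

**The task.** Let $D=3N^2$, and let $q$ be a sufficiently large odd prime. Let $\mathcal T$ be the linear space of all $P\in\mathcal P_D$ such that

$$P(u,v)+P(v,u)=G_P(u+v)$$

for some univariate $G_P$ of degree at most $D$. Records are tags, and $\Pi=\{\tau_P:P\in\mathcal T\}$. A valid output is any point $(y,G_P(y))$.

**Proof of (i).** Use the wrapper of Appendix B.1 with test parameters $(\epsilon,\delta/2)$ and $n_0=w+4$. Let $\mathcal M_0$ use its first two tags to output

$$\big(a_1+a_2,\ f_1(a_2)+f_2(a_1)\big).$$

On i.i.d. data this output is always valid.

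Fix $\vec\pi$, a position $i$, and an arbitrary tag $z$ at that position. Call the other $n-1$ records *honest*. Define the *ideal* endorsement relation by keeping only the endorsements that (T1) and (T2) declare certain. This relation is determined by $\vec\pi$ and $z$. It equals the actual relation except with probability $\nu=2Dn^2/q$.

Run the wrapper with the ideal relation. Let $K$ be a largest class of honest records, with polynomial $P$. Then $\omega$ is a constant in $\{|K|,|K|+1\}$.

If the test can pass, then $|K|\ge n-w$. The core then consists of $K$, together with $z$ if and only if the row of $z$ is the corresponding row of $P$. So both selected rows are correct. At least one of them is honest, so $a_1+a_2$ is uniform. Given that the test passes, the output is therefore uniform on the graph of $G_P$, whatever $z$ is.

Thus $z$ affects the ideal output law only through the test. Let $\mathrm{Sim}$ insert a fixed dummy tag and run the wrapper, which ignores the order of its input. The two actual laws then satisfy $d_\epsilon\le\delta/2+(1+e^\epsilon)\nu$ in both directions. This is at most $\delta$ for large $q$.

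**Proof of (ii).** Draw $P$ uniformly from $\mathcal T$, and draw $x\sim\tau_P^N$. List the points $a_i,b_i$ as $e_1,\dots,e_{2N}$. They are distinct except with probability $2N^2/q$. Let $\Sigma=\{e_j+e_l:j\le l\}$, so that $|\Sigma|\le D$.

*Outputs outside $\Sigma$ are guesses.* Suppose the points are distinct. Let $G(y)=\prod_{s\in\Sigma}(y-s)$, and let $\Lambda_1,\dots,\Lambda_{2N}$ be the Lagrange basis at these points. Set $\sigma_j=-1$ if $e_j$ is one of the $a_i$, and $\sigma_j=1$ otherwise. Define

$$P'(u,v)=G(u+v)+\sum_j\sigma_j\big[\Lambda_j(u)G(e_j+v)-\Lambda_j(v)G(e_j+u)\big].$$

The sum is antisymmetric, so $P'\in\mathcal T$ and $G_{P'}=2G$. Since $G$ vanishes on $\Sigma$,

$$P'(e_j,v)=(1+\sigma_j)G(e_j+v),\qquad P'(u,e_j)=(1-\sigma_j)G(u+e_j).$$

So $P'$ vanishes on every row and column that appears in $x$. Adding multiples of $P'$ to $P$ preserves $x$. For each $y\notin\Sigma$, it also moves $G_P(y)$ through all of $\mathbb F_q$. An output with first coordinate outside $\Sigma$ is therefore valid with conditional probability $1/q$.

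*Outputs inside $\Sigma$ identify a record.* Let $\Sigma_i$ consist of the at most $4N$ sums that involve $a_i$ or $b_i$. Each of them is uniform given $P$ and the other records.

If record $i$ is replaced by a dummy, the first output coordinate lies in $\Sigma_i$ with probability at most $4N/q$. On $x$ itself, an $(\epsilon',\delta',\Pi)$-smoothed DP mechanism $\mathcal M'$ therefore hits $\Sigma_i$ with probability at most

$$4Ne^{\epsilon'}/q+\mathbb E[\delta_{\epsilon',\mathcal M'}(x)]\le4Ne^{\epsilon'}/q+\delta'.$$

Summing over $i$, the success probability is at most $N\delta'+(4N^2e^{\epsilon'}+2N^2+1)/q$. For large $q$, this is at most $N\delta'+0.01$. ∎
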